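\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\eps}{\varepsilon}

\title{On the Worst-Case Scalability of Mapping Caches\\ Shared by Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\bf
The mapping caches of LISP routers, like other LRU caches, are commonly dimensioned from a popularity distribution by assuming that requests are independent. We keep only the independence of the users. A site consists of $n$ independent users with a common law, each emitting an arbitrary stationary sequence on its own Poisson clock. For every popularity distribution, every $n$, and every cache size $k$ that is large in terms of $\eps$, we determine the largest miss rate that such a site can produce. The answer is exact up to a factor $1\pm\eps$, a shift of $O(\eps^{-2}\log^2k)$ cache entries, and an additive $O(\eps^{-2}(\log k)/n)$. An additive term of order $(\log k)/n$ cannot be avoided in general. Within these errors, the worst site is one in which each active user either makes independent requests or repeats a single request. For Zipf popularity with exponent $\alpha>1$ and $k\to\infty$, we find the exact worst-case constants in three regimes, separated at $n=k^{\alpha-1}$ and $n=k^{\alpha}$. For $\alpha=2$ the worst miss rate tends to $4$, about $1.77$, and about $1.57$ times that of the best static cache. The last value is the one for independent requests.
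\end{abstract}

\section{Introduction}

The Locator/ID Separation Protocol (LISP) relieves the core of the Internet by moving forwarding state into caches at its edge. Coras, Domingo-Pascual and Cabellos-Aparicio~\cite{coras} asked how these caches behave as a site gains users and the Internet gains prefixes. They argued that the miss rate is a function of the cache size and of prefix popularity alone, so that the number of users plays no role. Their derivation assumes a generalized Zipf popularity and, more importantly, treats successive requests as independent. This is the Independent Reference Model (IRM).

No individual user behaves in this way. Users repeat destinations, visit them in groups, and run through fixed lists. What can reasonably be assumed is that different users act independently, and the hope behind the IRM is that a large enough population washes out the rest. An operator who has measured only popularity therefore faces the following question: \emph{how large can the miss rate of $n$ independent users be, if each of them may be correlated in any way?}

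We answer it for stationary users that are sampled independently from a common population and interleaved at random. Theorem~\ref{thm:main} gives matching upper and lower bounds in terms of one variational formula. The bounds are uniform over all popularity distributions and all numbers of users. They require no mixing, no ergodicity and no independence between objects. They lose a factor $1\pm\eps$, a polylogarithmic number of cache entries, and the traffic of logarithmically many users.

The formula shows that cyclic scans, which are the worst input for a single user, lose their advantage in a population. The only correlation needed to reach the worst case is plain repetition. It also shows that the IRM is \emph{not} always the worst case. For Zipf popularity with exponent $\alpha>1$ and a large cache of size $k$, there are three regimes (Theorem~\ref{thm:zipf}).
\begin{itemize}
\item If $n\ll k^{\alpha-1}$, the site can be as bad as any stationary string with that popularity.
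\item If $k^{\alpha-1}\ll n\ll k^\alpha$, the worst case drops to a new constant. For $\alpha=2$ it exceeds the IRM value by less than $13\%$, against about $155\%$ in the first regime.
\item If $n\gg k^\alpha$, every site has the IRM miss rate, asymptotically.
\end{itemize}

Section~\ref{sec:background} recalls the cache and two classical estimates. Section~\ref{sec:model} states our assumptions and proves the main theorem, and Section~\ref{sec:analysis} works out its consequences. Earlier work is compared in Section~\ref{sec:rw}, and Section~\ref{sec:conclusions} concludes.

\section{Map-Cache Background}\label{sec:background}

A LISP ingress router needs a mapping for the destination prefix of each outgoing packet. It stores $k$ mappings and queries the mapping system when the one it needs is absent. We call the prefixes \emph{objects} and assume least recently used (LRU) eviction. A request is then a miss exactly when at least $k$ other distinct objects have been requested since the previous request for the same object.

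Let $p_1\ge p_2\ge\cdots\ge0$ be the popularities and put $\bar p(h)=\sum_{i>h}p_i$. This is the miss rate of the best static cache of size $h$. Under the IRM, the working-set estimate of the LRU miss rate~\cite{denning,fagin,che} is
\begin{equation}\label{eq:che}
\sum_i p_ie^{-p_iT},\qquad\text{where }\sum_i(1-e^{-p_iT})=k .
\end{equation}
At the other extreme, the argument of Sleator and Tarjan~\cite{st} bounds the miss rate $M$ of any stationary string:
\begin{equation}\label{eq:st}
M\le\frac{k+1}{k+1-h}\,\bar p(h),\qquad 0\le h\le k .
\end{equation}
Indeed, a stretch with $k+1$ misses contains $k+1$ distinct objects, because either the missed objects are distinct or one of them misses twice. It therefore contains at least $k+1-h$ requests for objects of rank above $h$.

Thus a fixed popularity already guarantees that some bounded cache meets any positive target miss rate. However, \eqref{eq:che} and \eqref{eq:st} can be far apart. For uniform popularity on $D>k$ objects the first gives $1-k/D$, whereas the second gives nothing better than $1$. We want to know what a population of users can actually do.

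\section{Cache Model}\label{sec:model}

We first describe the traffic and state the main theorem. We then solve an extremal problem for one user, control the fluctuations of the working set, and combine the two.

\subsection{Sources of Temporal Locality in a Site}

Let $\sum_ip_i\le1$. A \emph{user} is a random sequence $(X_j)_{j\in\mathbb Z}$ with values in $\{0,1,2,\dots\}$. A positive value is a request for that object, and $0$ means that the user is idle.

\begin{assumption}\label{as:users}
The $n$ users are independent copies of a stationary sequence with $\PP(X_j=i)=p_i$ for $i\ge1$.
\end{assumption}

\begin{assumption}\label{as:clocks}
Each user emits its successive symbols at the ticks of a Poisson clock of rate one. The clocks are independent of each other and of the sequences.
\end{assumption}

Equivalently, each symbol of the site's string is supplied by a uniformly chosen user. The common law may be any mixture of types, so users can differ in their tastes and in their activity.

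The miss rate $M$ is the expected number of misses per unit time, divided by $n$. If $\sum_ip_i=1$ this is the usual miss ratio. We write $M^*(p,k,n)$ for the supremum of $M$ over all user laws allowed by Assumption~\ref{as:users}.

By Slivnyak's theorem and stationarity, $M$ is the probability that a tick of a \emph{tagged} user, placed at time $0$ and carrying $X_0$, is a miss. The earlier ticks of this user form a Poisson process and carry $X_{-1},X_{-2},\dots$, and the other $n-1$ users are unaffected. Let $A$ be the time since any user last requested $X_0$, with $A=0$ if $X_0=0$. It is finite by Poincar\'e recurrence. Let $W(t)$ be the number of distinct objects requested during $(-t,0)$.

A \emph{profile} with window $t>0$ is a pair of nonnegative sequences $(x_i),(y_i)$ with $\sum_ix_i<\infty$ and $nty_i\le x_i$. Its size, miss rate and variance parameter are
\begin{equation}\label{eq:smv}
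s=\sum_i(1-e^{-x_i}),\qquad m=\sum_iy_ie^{-x_i},\qquad V=\sum_ie^{-x_i}(1-e^{-x_i}).
\end{equation}
Put $u=u(t)=1-e^{-t}$. A \emph{configuration} is a pair $(t,q)$ with $t>0$ and $0\le q_i\le p_i$. It has the profile
\begin{equation}\label{eq:config}
x_i=n\bigl(q_it+(p_i-q_i)u\bigr),\qquad y_i=q_i+(p_i-q_i)e^{-t}.
\end{equation}
One should think of a part $q_i$ of the requests for $i$ as made independently, and of the remainder as made by users who ask for $i$ over and over. For $z>0$ define
\begin{equation}\label{eq:psi}
\Psi_n(z)=\sup\{m:\ (t,q)\text{ is a configuration with }s\ge z\},\qquad\sup\emptyset=0 .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $p$ be arbitrary, $n\ge1$, $k\ge2$, $0<\eps<1$ and $C\eps^{-2}\ln^2k\le\sigma\le k/2$. Put $\Lambda=\ln(ek/\sigma)$. Under Assumptions~\ref{as:users} and~\ref{as:clocks},
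\[
(1-\eps)\Psi_n(k+\sigma)-\frac{C\Lambda}{\eps^2n}\ \le\ M^*(p,k,n)\ \le\ (1+\eps)\Psi_n(k-\sigma)+\frac{C\Lambda}{\eps^2n}.
\]
For the lower bound it suffices to consider sites in which each user makes i.i.d.\ requests, repeats one object forever, or is always idle.
\end{theorem}

For fixed $\eps$, the smallest choice of $\sigma$ gives an additive error $O((\log k)/n)$. Taking $\sigma$ to be a fixed fraction of $k$ gives $O(1/n)$.

We record three properties of the nonincreasing function $\Psi_n$. With $q$ fixed, $s$ is concave in $t$, starts at $0$ and has derivative $nm$. Hence the supremum in \eqref{eq:psi} may be restricted to $s=z$. For the same reason,
\begin{equation}\label{eq:slope}
\Psi_n(z)\ge\frac{\sigma}{nt}\quad\text{whenever some configuration $(t,q)$ has }s\ge z+\sigma .
\end{equation}
Finally,
\begin{equation}\label{eq:static}
\Psi_n(k)\ge\bar p(k).
\end{equation}
To see this when $\bar p(k)>0$, take $q=p$ and $s=k$. The numbers $1-e^{-x_i}\in[0,1]$ sum to $k$, so $\sum_ip_i(1-e^{-x_i})\le p_1+\dots+p_k$.

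\paragraph{Conventions for the proof.}
The letters $C,c$ denote positive absolute constants that may change from line to line. We assume that $n\ge2$, that $\eps$ is below a small absolute constant, and that $C_0\eps^{-2}\ln^2k\le\sigma\le k/4$ for a large absolute constant $C_0$. In particular $1\le\Lambda\le\ln k$ and $\sigma\ge C_0\Lambda^2/\eps^2$. We shall prove
\begin{equation}\label{eq:goal}
(1-C\eps)\Psi_n(k+\sigma)-\frac{C\Lambda}{\eps^2n}\le M^*\le(1+C\eps)\Psi_n(k-2\sigma)+\frac{C\Lambda}{\eps^2n}.
\end{equation}
The theorem follows on replacing $\sigma$ by $\sigma/2$ and $\eps$ by a small multiple of $\eps$. The case $n=1$ is trivial, since $M^*,\Psi_n\le1$. We also put
\[
\eta(t)=\eps\,\frac{1+t}{\Lambda+t}.
\]
Then $\eta(t)\le\eps$ always, and $\eta(t)\ge\eps/2$ for $t\ge\Lambda$.

\subsection{User Generated Inter-Reference Distribution}

Fix a user law. Let $U=U(t)$ be the set of objects that one user requests during $(-t,0)$, and let $N=N(t)\sim\Poi(t)$ be its number of ticks there. Put
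\[
g_i(j)=\PP(X_0=i,\ X_{-1}\ne i,\dots,X_{-j}\ne i),\qquad b_i(j)=\PP(i\in\{X_{-1},\dots,X_{-j}\}).
\]
Then $g_i(0)=p_i$ and $g_i$ is nonincreasing. Stationarity gives the Denning--Schwartz relation $b_i(j+1)-b_i(j)=g_i(j)$. Define
\[
a_i(t)=\PP(i\in U)=\sum_{j\ge0}g_i(j)\PP(N>j),\qquad x_i(t)=na_i(t),\qquad y_i(t)=\sum_{j\ge0}g_i(j)\PP(N=j).
\]
Thus $y_i(t)$ is the probability that the tagged user requests $i$ at time $0$ and not during $(-t,0)$. Part (a) below implies that these sequences form a profile. We denote its quantities \eqref{eq:smv} by $s(t),m(t),V(t)$. They are continuous in $t$, and $s(t)$ is nondecreasing.

\begin{lemma}\label{lem:user}
Fix $t>0$.
\begin{enumerate}
\item[(a)] Some configuration $(t,q)$ has $x_i=x_i(t)$ and $y_i\ge y_i(t)$ for all $i$.
\item[(b)] For nondecreasing $f\ge0$, we have $\EE[f(|U|);\,i\in U]\le a_i(t)\,\EE f(1+N)$.
\end{enumerate}
\end{lemma}

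\begin{proof}
(a) The weights $\PP(N>j)$, $j\ge1$, sum to $t-u$. Let $q_i\in[0,p_i]$ be the average of $g_i(j)$, $j\ge1$, with these weights. Then $a_i(t)=p_iu+q_i(t-u)$, as required. The ratio
\[
\frac{\PP(N=j)}{\PP(N>j)}=\Bigl(\sum_{l\ge1}\frac{t^l\,j!}{(j+l)!}\Bigr)^{-1}
\]
increases in $j$, while $g_i$ is nonincreasing. Chebyshev's sum inequality therefore gives $\sum_{j\ge1}g_i(j)\PP(N=j)\le q_iu$. Hence $y_i(t)\le p_ie^{-t}+q_iu$, which is the value in \eqref{eq:config}.

(b) We have $|U|\le N$, and $b_i(j)/j$ is nonincreasing. So, by the same inequality,
\[
\EE[f(N)b_i(N)]=t\,\EE\Bigl[f(1+N)\frac{b_i(1+N)}{1+N}\Bigr]\le\EE f(1+N)\cdot t\,\EE\frac{b_i(1+N)}{1+N}=\EE f(1+N)\,a_i(t).\qedhere
\]
\end{proof}

Since $\PP(A>t)=\sum_iy_i(t)(1-a_i(t))^{n-1}$ and $|(1-a)^{n-1}-e^{-na}|\le C/n$ on $[0,1]$, we have
\begin{equation}\label{eq:age}
|\PP(A>t)-m(t)|\le C/n .
\end{equation}
Lemma~\ref{lem:user}(a) says that $m(t)\le\Psi_n(s(t))$. If $W(t)$ were always equal to $s(t)$, this would finish the upper bound. The remaining work is needed because $W(t)$ may fluctuate by much more than $\sigma$, and because rare overflows of the cache matter when the miss rate is small.

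\subsection{Fluctuations of the Working Set}

Write $\PP^\circ$, $\EE^\circ$ and $\Var^\circ$ for a site with a $\Poi(n)$ number of independent users and no tagged user. Let $S$ be the union of their sets $U(t)$. Then $\PP^\circ(i\notin S)=e^{-x_i}$ and $\EE^\circ|S|=s$. The next lemma shows that arbitrary dependence between objects costs only a factor of order $1+t$ in the variance. The use of Harris' inequality to bound the derivative of a Laplace transform follows Janson~\cite{janson}.

\begin{lemma}\label{lem:conc}
For weights $w_i\in[0,1]$ and for $0\le\theta\le1/(1+t)$,
\begin{align}
\Var^\circ\sum_iw_i\mathbf 1_{i\in S}&\le(1+t)\sum_iw_i^2e^{-x_i}(1-e^{-x_i}),\label{eq:var}\\
\EE^\circ e^{\theta(|S|-s)}&\le\exp\bigl(C\theta^2(1+t)V\bigr).\label{eq:mgf}
\end{align}
\end{lemma}

\begin{proof}
By Fatou's lemma it suffices to treat finitely many objects.

Put $c_{ij}=n\PP(i,j\in U)\le\min(x_i,x_j)$, and let $\phi(x)=(e^x-1)/x$, which is increasing. The covariance of $w_i\mathbf 1_{i\in S}$ and $w_j\mathbf 1_{j\in S}$ is
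\[
w_iw_je^{-x_i-x_j}(e^{c_{ij}}-1)\le\tfrac12c_{ij}\bigl(w_i^2e^{-2x_i}\phi(x_i)+w_j^2e^{-2x_j}\phi(x_j)\bigr).
\]
By Lemma~\ref{lem:user}(b), $\sum_jc_{ij}\le(1+t)x_i$. Summing proves \eqref{eq:var}.

For \eqref{eq:mgf}, let the users join at rate $n$ along an auxiliary parameter $r\in[0,1]$. Let $I_i(r)$ indicate that none of those present at $r$ has $i$ in its set, and put
\[
Z_r=\sum_iI_i(r)e^{-x_i(1-r)},\qquad\Phi(r)=\EE^\circ e^{-\theta Z_r}.
\]
Then $Z_0-Z_1=|S|-s$. A new user with set $U$ lowers $Z_r$ by $J=\sum_{i\in U}I_i(r)e^{-x_i(1-r)}$. Between arrivals, $Z_r$ grows at $n$ times the average of $J$ over $U$. So, with $U$ independent of the site,
\[
\Phi'(r)=n\,\EE\bigl[e^{-\theta Z_r}(e^{\theta J}-1-\theta J)\bigr].
\]
By $J\le|U|$ and Cauchy--Schwarz,
\[
e^{\theta J}-1-\theta J\le\tfrac12\theta^2|U|e^{\theta|U|}\sum_{i\in U}I_i(r)e^{-2x_i(1-r)} .
\]
Harris' inequality~\cite{harris} states that an increasing and a decreasing function of independent variables have nonpositive covariance. Applied to the numbers of users with each possible set, it gives $\EE^\circ[e^{-\theta Z_r}I_i(r)]\le\Phi(r)e^{-x_ir}$. Lemma~\ref{lem:user}(b) gives
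\[
n\,\EE[|U|e^{\theta|U|};\,i\in U]\le x_i\,\EE[(1+N)e^{\theta(1+N)}]\le C(1+t)x_i .
\]
Therefore $\Phi'(r)/\Phi(r)\le C\theta^2(1+t)\sum_ix_ie^{-x_i(2-r)}$. The last sum integrates over $[0,1]$ to $V$.
\end{proof}

We now return to the site with exactly $n$ users. Call a window $\tau$ \emph{safe} if
\[
k-s(\tau)\ge\sigma+\tfrac12\eta(\tau)V(\tau).
\]

\begin{lemma}\label{lem:overflow}
For a small absolute $c>0$, put $\xi(\tau)=\exp\bigl(-c\eps\,(k-s(\tau))/(\Lambda+\tau)\bigr)$. If $\tau$ is safe and $0<\tau'\le\tau$, then
\begin{align}
\PP\bigl(A>\tau',\ W(\tau)\ge k\bigr)&\le C\bigl(m(\tau')+1/n\bigr)\xi(\tau),\label{eq:joint}\\
\PP\bigl(X_0>k,\text{ at least $k$ distinct objects are requested in }[-\tfrac\tau2,\tfrac\tau2]\bigr)&\le C\,\bar p(k)\,\xi(\tau).\label{eq:twosided}
\end{align}
\end{lemma}

\begin{proof}
Let $E_l$ be the event that the untagged users request at least $k-l$ distinct objects during $(-\tau,0)$. Take $\theta$ to be a small multiple of $\eta(\tau)/(1+\tau)=\eps/(\Lambda+\tau)$. By safety, $C\theta^2(1+\tau)V(\tau)\le\theta(k-s(\tau))/2$. Markov's inequality and \eqref{eq:mgf} then give
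\[
\PP^\circ(E_l)\le e^{\theta l}\xi(\tau).
\]

Let $H_i$ be the event that no untagged user requests $i$ during $(-\tau',0)$. Write $a=a_i(\tau')$ and $x=na$. Given $H_i$, the untagged users are $n-1$ independent samples of a user conditioned to avoid $i$ in that window. The Poisson site contains $\Poi(n-x)$ such samples, and adding users preserves $E_l$. Hence
\[
\PP(H_i\cap E_l)\le\frac{(1-a)^{n-1}}{\PP(\Poi(n-x)\ge n-1)}\,\PP^\circ(E_l).
\]
If $x\le\sqrt n$, the denominator is at least $c$ and the fraction is at most $Ce^{-x}$. If $x>\sqrt n$, we use
\[
\PP(\Poi(n-x)=n-1)=e^x(1-a)^{n-1}\PP(\Poi(n)=n-1)\ge c\,e^x(1-a)^{n-1}/\sqrt n ,
\]
and the fraction is at most $C\sqrt n\,e^{-\sqrt n}\le C/n$. In both cases
\[
\PP(H_i\cap E_l)\le C(e^{-x}+1/n)\,e^{\theta l}\xi(\tau).
\]

Now condition on the tagged clock. The tagged user adds at most $l=N(\tau)$ objects to $W(\tau)$. It requests $i$ at $0$, and not during $(-\tau',0)$, with probability $g_i(N(\tau'))$. Since $g_i$ is nonincreasing and $N$ has independent increments,
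\[
\EE[g_i(N(\tau'))e^{\theta N(\tau)}]\le y_i(\tau')\,\EE e^{\theta N(\tau)}\le Cy_i(\tau').
\]
Summing over $i$ proves \eqref{eq:joint}.

The same comparison without conditioning on $H_i$ gives $\PP(E_l)\le Ce^{\theta l}\xi(\tau)$. By stationarity this bound also holds for the window $[-\tau/2,\tau/2]$. The tagged user has $1+\Poi(\tau)$ ticks in that window, independently of $X_0$. This proves \eqref{eq:twosided}.
\end{proof}

\subsection{Stability of Configurations}

The safety margin $\frac12\eta V$ may be much larger than $\sigma$. We show that a configuration can absorb it at almost no cost in miss rate. We first need some elementary estimates.

\begin{lemma}\label{lem:moments}
Every profile with $s\le3k$ satisfies $ntm\le s$ and
\[
ntm\le C\Lambda(V+\sigma),\qquad\sum_ix_i^2e^{-x_i}\le C\Lambda^2(V+\sigma),\qquad\sum_{x_i>2\Lambda}x_i^2e^{-x_i}\le C\sigma .
\]
\end{lemma}

\begin{proof}
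We have $ntm\le\sum_ix_ie^{-x_i}\le s$. At most $6k$ indices have $x_i>2\Lambda$, and for each of them $x_i^2e^{-x_i}\le Ce^{-\Lambda}\le C\sigma/k$. For the other indices, $x_i\le(1+x_i)(1-e^{-x_i})\le3\Lambda(1-e^{-x_i})$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $(t,q)$ be a configuration with $s\le3k$, and put $\eta=\eta(t)$. There is a configuration $(t^+,q^+)$ with $t^+=(1+\eta)t$ such that
\[
x_i^+\ge x_i,\qquad s+\tfrac12\eta V\le s^+\le2s,\qquad m^+\ge(1-C\eps)m-\frac{C\eps\sigma}{nt}.
\]
\end{lemma}

\begin{proof}
Fix an object and drop its index. Write $x(t,q)$ and $y(t,q)$ for the expressions \eqref{eq:config}. Both are increasing in $q$. We shall use
\[
\frac ut\le\frac2{1+t},\qquad\frac{t^2e^{-t}}{u^2}=\Bigl(\frac{t/2}{\sinh(t/2)}\Bigr)^2\le\frac1{1+t^2/12}\le\min\Bigl\{1,\frac3{1+t}\Bigr\}.
\]
Put
\[
q^0=\min\Bigl\{p,\ \frac q{1+\eta}+\frac{\eta pte^{-t}}u\Bigr\}.
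\]
We claim that $y(t^+,q^0)\ge y/(1+\eta)$. This is clear if $q^0=p$. Otherwise
\[
y(t^+,q^0)\ge pe^{-t}(1-\eta t)+q^0u=pe^{-t}+\frac{qu}{1+\eta}\ge\frac y{1+\eta}.
\]
Next, concavity of $u$ gives
\[
x\Bigl(t^+,\frac q{1+\eta}\Bigr)-x\le n\eta\bigl((p-q)te^{-t}+qu\bigr)\le\eta\,\frac ut\,x\le\frac{2\eta x}{1+t}.
\]
Raising the second argument to $q^0$ adds at most $2n\eta pt^2e^{-t}/u$. Since $x\ge npu$, this is at most $6\eta x/(1+t)$. Thus $x(t^+,q^0)\le(1+8\eps/\Lambda)x$.

On the other hand, $x(t^+,p)=npt^+\ge(1+\eta)x$. We may therefore choose $q^+\in[q^0,p]$ so that
\[
x^+=\max\{x(t^+,q^0),\ x+\eta(1-e^{-x})\}.
\]
This choice satisfies
\[
y^+\ge\frac y{1+\eps},\qquad x^+\le(1+8\eps)x,\qquad\eta(1-e^{-x})\le x^+-x\le\eps+\frac{8\eps x}\Lambda .
\]
The bounds on $s^+$ follow from the concavity of $1-e^{-v}$ and from $1-e^{-v}\ge v/2$ on $[0,1]$. Finally,
\[
m^+\ge\sum_iy_ie^{-x_i}\Bigl(1-2\eps-\frac{8\eps x_i}\Lambda\Bigr),
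\]
and Lemma~\ref{lem:moments} gives $\sum_iy_ix_ie^{-x_i}\le2\Lambda m+C\sigma/(nt)$.
\end{proof}

\subsection{An Upper Bound for Every Site}

Fix any user law. Put $\psi=\Psi_n(k-2\sigma)$ and $d(\tau)=k-s(\tau)$. Let $t$ be the first $\tau>0$ at which
\begin{equation}\label{eq:stop}
d(\tau)=\max\bigl\{\sigma+\tfrac12\eta(\tau)V(\tau),\ \tau/\eps\bigr\}.
\end{equation}
It exists by continuity, and every window $\tau\le t$ is safe. For $\Lambda\le\tau\le t$ we have $V(\tau)+\sigma\le4d(\tau)/\eps$, so Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:mz}
m(\tau)\le\frac{C\Lambda}{\eps^2n}\,\zeta(\tau),\qquad\text{where }\zeta(\tau)=\frac{\eps d(\tau)}\tau\ge1 .
\end{equation}
A miss with $A\le\tau$ forces $W(\tau)\ge k$. We split the misses into four ranges of $A$. Let $t_1=\min(t,\Lambda)$.

\paragraph{The range $A>t$.}
By \eqref{eq:age} it contributes at most $m(t)+C/n$. If $d(t)=t/\eps$, then $t\ge\eps\sigma>\Lambda$, and \eqref{eq:mz} gives $m(t)\le C\Lambda/(\eps^2n)$.

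Otherwise $s(t)+\frac12\eta(t)V(t)=k-\sigma$. Apply Lemma~\ref{lem:user}(a) and then Lemma~\ref{lem:stable}. We obtain a configuration with $s^+\ge k-\sigma$ and $t^+\le2t$. It has $m^+\le\psi$, and \eqref{eq:slope} yields
\begin{equation}\label{eq:absorb}
\frac\sigma{nt}\le2\psi .
\end{equation}
Since $m^+\ge(1-C\eps)m(t)-C\eps\sigma/(nt)$, we conclude that $m(t)\le(1+C\eps)\psi$.

\paragraph{The range $\Lambda<A\le t$.}
Suppose $t>\Lambda$. The function $\zeta$ is continuous and strictly decreasing on $[\Lambda,t]$. Choose $t=\tau_0>\tau_1>\dots>\tau_J=\Lambda$ with $\zeta(\tau_j)=2^j\zeta(t)$ for $j<J$ and $\zeta(\tau_J)\le2^J\zeta(t)$. By \eqref{eq:joint} and \eqref{eq:mz}, this range contributes at most
\[
\sum_{j<J}\PP\bigl(A>\tau_{j+1},\,W(\tau_j)\ge k\bigr)\le\frac{C\Lambda}{\eps^2n}\sum_{j\ge0}2^j\zeta(t)\,e^{-c2^j\zeta(t)}\le\frac{C\Lambda}{\eps^2n}.
\]

\paragraph{The range $t_1/2<A\le t_1$.}
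We have $\xi(t_1)\le e^{-c\eps\sigma/\Lambda}\le k^{-cC_0/\eps}$. So $k\,\xi(t_1)\le\eps$ if $C_0$ is large. By \eqref{eq:joint} and $m(t_1/2)\le2k/(nt_1)$, the contribution is at most $C\eps/(nt_1)+C/n$. If $t_1=\Lambda$, this is $O(1/n)$. If $t_1=t<\Lambda$, then \eqref{eq:absorb} holds and the contribution is at most $C\eps\psi+C/n$.

\paragraph{The range $A\le t_1/2$.}
We use a charging argument. At such a miss, the requested object and the $k$ cached objects are distinct, and all of them were requested within the last $t_1/2$ time units. One of them has rank above $k$. Charge the miss to the latest request for that object, which may be the miss itself.

A request is charged at most $k+1$ times. Apart from itself, it is charged only by misses that occur while its object is cached and has not been requested again, and each of these pushes the object one place down the LRU list. Moreover, at least $k$ distinct objects are requested within distance $t_1/2$ of a charged request. Compare expected counts over a long time interval and apply \eqref{eq:twosided}. The range contributes at most
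\[
C(k+1)\,\bar p(k)\,\xi(t_1)\le C\eps\,\bar p(k)\le C\eps\psi,
\]
where the last step is \eqref{eq:static}.

Adding the four contributions proves the upper bound in \eqref{eq:goal}.

\subsection{A Site That Attains the Bound}

\begin{lemma}\label{lem:lower}
Fix a user law and a window $t$ with $s=s(t)\le3k$. Suppose that the excess $d=s-k$ satisfies $9d\ge\sigma+\eta(t)V(t)$. Then
\[
M\ge\frac d{nt}\qquad\text{and}\qquad M\ge(1-C\eps)m(t)-\frac{C\Lambda}{\eps^2n}.
\]
\end{lemma}

\begin{proof}
At most $k$ of the objects requested in a window were cached when it began. Hence $ntM\ge\sum_i(1-(1-a_i)^n)-k\ge d$, which is the first claim.

The tagged request misses if $A>t$ and the other users request at least $k$ distinct objects during $(-t,0)$. The event that they avoid $i$ and request fewer than $k$ objects is preserved when users are removed, and $\PP(\Poi(n)\le n-1)\ge c$. With $R=\sum_iy_i\mathbf 1_{i\notin S}$ and $\pi=\PP^\circ(|S|<k)$, it follows from \eqref{eq:age} and Cauchy--Schwarz that
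\[
M\ge m-\frac Cn-C\,\EE^\circ[R;\,|S|<k]\ge m-\frac Cn-Cm\pi-C\sqrt{\pi\Var^\circ R}.
\]
The hypothesis gives $V+\sigma\le9d/\eta$. By \eqref{eq:var}, Chebyshev's inequality and Lemma~\ref{lem:moments},
\[
\pi\le\frac{(1+t)V}{d^2}\le\frac{9(\Lambda+t)}{\eps d},\qquad\Var^\circ R\le\frac{C(1+t)\Lambda^2(V+\sigma)}{(nt)^2}.
\]
If $t\le\Lambda$, then $\pi\le C\Lambda/(\eps\sigma)\le C\eps$. If $t>\Lambda$, then $m\le C\Lambda d/(\eps nt)$, and so $m\pi\le C\Lambda/(\eps^2n)$. In both cases
\[
\sqrt{\pi\Var^\circ R}\le\frac{C\Lambda(1+t)(V+\sigma)}{ntd}\le\frac{C\Lambda}{\eps n}+\frac{C\Lambda^2}{\eps nt}\le\frac{C\Lambda}{\eps n}+C\eps M .
\]
The last step uses $\Lambda^2\le\eps^2\sigma\le9\eps^2d$ and the first claim. Rearranging proves the second claim.
\end{proof}

Let $(t,q)$ be any configuration with $s=k+\sigma$, and let $m$ be its miss rate. Take $(t^+,q^+)$ from Lemma~\ref{lem:stable} and put $d^+=s^+-k$. The function $v(1-v)$ is $1$-Lipschitz on $[0,1]$, so $V^+\le V+s^+-s$. Together with $\eta(t^+)\le2\eta(t)$, this gives
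\begin{equation}\label{eq:dplus}
s^+\le3k,\qquad d^+\ge\sigma+\tfrac12\eta(t)V,\qquad d^+\ge\sigma+\tfrac16\eta(t^+)V^+ .
\end{equation}
If $t^+>d^+/4$, then $t\ge\sigma/8\ge\Lambda$ and $V+\sigma\le Ct/\eps$. Lemma~\ref{lem:moments} then gives $m\le C\Lambda/(\eps n)$, and there is nothing to prove. So assume $t^+\le d^+/4$.

Put $Q=\sum_iq_i^+$ and consider the following user. With probability $Q$ it makes i.i.d.\ requests with law $q^+/Q$. With probability $p_i-q_i^+$ it requests $i$ at every tick. Otherwise it is always idle. This sequence is stationary with popularity $p$.

Denote its profile at window $t^+$ by tildes. If $Q=0$, it equals the profile of $(t^+,q^+)$. Otherwise put $v_i=q_i^+t^+/Q$, so that $\sum_iv_i=t^+$. Then $\tilde x_i\ge nQ(1-e^{-v_i})$, and
\[
0\le x_i^+-\tilde x_i=nQ(v_i-1+e^{-v_i})\le v_i\tilde x_i,\qquad y_i^+-\tilde y_i=q_i^+(1-e^{-v_i})\le\frac{q_i^+}Q\,\frac{\tilde x_i}n .
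\]
Multiply by $e^{-\tilde x_i}$, use $xe^{-x}\le1$, and sum. We obtain
\[
s^+-t^+\le\tilde s\le s^+,\qquad\tilde V\le V^++t^+,\qquad\tilde m\ge m^+-1/n .
\]
So $\tilde s-k\ge3d^+/4$, and by \eqref{eq:dplus}, $\sigma+\eta(t^+)\tilde V\le\frac{25}4d^+\le9(\tilde s-k)$. Lemma~\ref{lem:lower} applies and gives
\[
M\ge\frac{c\sigma}{nt},\qquad M\ge(1-C\eps)m^+-\frac{C\Lambda}{\eps^2n}.
\]
The first inequality turns the conclusion of Lemma~\ref{lem:stable} into $m^+\ge(1-C\eps)m-C\eps M$. The second then gives $M\ge(1-C\eps)m-C\Lambda/(\eps^2n)$. Taking the supremum over $(t,q)$ proves the lower bound in \eqref{eq:goal}, and with it Theorem~\ref{thm:main}.\qed

\section{Cache Performance Analysis}\label{sec:analysis}

We now extract a dimensioning rule that does not involve $n$, evaluate the worst case for Zipf popularity, and test the limits of Theorem~\ref{thm:main}.

\subsection{A Rule for All Site Sizes}

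Define
\[
\Psi(z)=\sup\Bigl\{\sum_iq_ie^{-q_iT}:\ 0\le q\le p,\ T>0,\ \sum_i(1-e^{-q_iT})\ge z\Bigr\},
\]
again with $\sup\emptyset=0$. As before, the constraint may be taken to be an equality.

\begin{proposition}\label{prop:cap}
\begin{enumerate}
\item[(a)] For all $n$, we have $\Psi_n\le\Psi$.
\item[(b)] The supremum defining $\Psi$ may be restricted to the capped vectors $q_i=\min(p_i,\ell/T)$, $\ell>0$.
\item[(c)] Let $0\le h<z$ be an integer, and let $w\ge0$ solve $we^{1+w}=h/(z-h)$. Then $\Psi(z)\le(1+w)\bar p(h)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Given a configuration, take $T=nt$ and the vector $(x_i/T)$. It satisfies $y_i\le x_i/T\le p_i$.

(b) Fix $T$ and a feasible $q$, and put $o_i=1-e^{-q_iT}$. The objective is $T^{-1}\sum_if(o_i)$, where $f(o)=-(1-o)\ln(1-o)$ is concave. Choose a level $\lambda\in(0,1)$ so that $o_i^*=\min(1-e^{-p_iT},\lambda)$ has the same sum as $(o_i)$. Whenever $o_i^*<\lambda$ we have $o_i\le o_i^*$. Hence
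\[
f(o_i)-f(o_i^*)\le f'(o_i^*)(o_i-o_i^*)\le f'(\lambda)(o_i-o_i^*),
\]
and the right side sums to zero.

(c) Put $x_i=q_iT$ and $H=\sum_{i\le h}e^{-x_i}$. Feasibility gives $z-h+H\le T\bar p(h)$. Since $xe^{-x}\le we^{-x}+e^{-1-w}$ for all $x$,
\[
\sum_ix_ie^{-x_i}\le wH+he^{-1-w}+T\bar p(h)=w(H+z-h)+T\bar p(h)\le(1+w)T\bar p(h).\qedhere
\]
\end{proof}

So, up to the errors of Theorem~\ref{thm:main}, a safe rule is to cap the popularities, apply the IRM formula \eqref{eq:che} without renormalizing, and take the worst cap. Part (c) should be compared with \eqref{eq:st}. The factor $1+h/(z-h)$ is replaced by one that is logarithmic in $h/(z-h)$. At $z=2h$ it falls from $2$ to less than $1.28$.

For uniform popularity on $D$ objects, capped vectors are uniform, so
\begin{equation}\label{eq:uniform}
\Psi(z)=1-z/D\qquad(0<z<D).
\end{equation}
In this case the IRM is the worst case, up to the same errors.

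\subsection{Zipf Popularity}

Suppose that $p_i\sim bi^{-\alpha}$ as $i\to\infty$, with $b>0$ and $\alpha>1$. The head of the distribution is unrestricted, so this includes generalized Zipf laws with an infinite power-law tail. For $0<\ell\le\infty$ put
\[
F(\ell)=\int_0^\ell e^{-x}x^{-1/\alpha}\,dx,\qquad G(\ell)=\int_0^\ell(1-x)e^{-x}x^{-1/\alpha}\,dx,
\]
and define
\[
K_1=\frac{\alpha^\alpha}{(\alpha-1)^{\alpha-1}},\qquad K_2=(\alpha-1)\max_\ell F(\ell)^{\alpha-1}G(\ell),\qquad K_3=\Bigl(1-\frac1\alpha\Bigr)\Gamma\Bigl(1-\frac1\alpha\Bigr)^\alpha .
\]
The last is Jelenkovi\'c's constant for the IRM~\cite{jel}. It equals $(\alpha-1)F(\infty)^{\alpha-1}G(\infty)$.

\begin{theorem}\label{thm:zipf}
Fix $p$ as above, and let $k\to\infty$ with $n=n(k)\ge1$. Under Assumptions~\ref{as:users} and~\ref{as:clocks},
\[
\frac{M^*(p,k,n)}{\bar p(k)}\longrightarrow
\begin{cases}
K_1&\text{if }n/k^{\alpha-1}\to0,\\
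K_2&\text{if }n/k^{\alpha-1}\to\infty\text{ and }n/k^\alpha\to0,\\
K_3&\text{if }n/k^\alpha\to\infty,
\end{cases}
\]
and $K_1>K_2>K_3$. In the third case $M/\bar p(k)\to K_3$ uniformly over all user laws. If instead $n/k^\alpha\to0$, there is a user law with $M/\bar p(k)\to0$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Limiting ratio of the worst miss rate to $\bar p(k)$, rounded}
\begin{tabular}{lccc}
\toprule
&$n\ll k^{\alpha-1}$&$k^{\alpha-1}\ll n\ll k^\alpha$&$n\gg k^\alpha$\\
\midrule
$\alpha=1.5$&2.60&1.56&1.46\\
$\alpha=2$&4.00&1.77&1.57\\
$\alpha=3$&6.75&2.01&1.66\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
Note that $\bar p(z)\sim bz^{1-\alpha}/(\alpha-1)$.

\emph{Asymptotics of $\Psi$.} Let $T\to\infty$, $L=(bT)^{1/\alpha}$ and $x_i=\min(p_iT,\ell_T)$, where $\ell_T\to\ell\in[0,\infty]$. Dominated convergence in the variable $i/L$ gives
\begin{equation}\label{eq:riemann}
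\frac1L\sum_i(1-e^{-x_i})\to F(\ell),\qquad\frac1L\sum_ix_ie^{-x_i}\to G(\ell).
\end{equation}
If the first sum equals $z$ and $\ell>0$, the objective $T^{-1}\sum_ix_ie^{-x_i}$ is therefore asymptotic to $bz^{1-\alpha}F(\ell)^{\alpha-1}G(\ell)$. Every $\ell>0$ can be realized in this way.

Conversely, take nearly optimal capped vectors of size exactly $z$. Feasibility forces $z^\alpha=O(T)$. The objective is at most $z/T$, while $\Psi(z)\ge\bar p(\lceil z\rceil)$ by \eqref{eq:static}. So also $T=O(z^\alpha)$. Along any subsequence on which $\ell_T$ converges, its limit is positive by \eqref{eq:riemann}. Hence $\Psi(z)\sim K_2\,\bar p(z)$.

\emph{The second and third cases.} Apply Theorem~\ref{thm:main} with $\sigma=\eps k$ and $\eps$ small and fixed. The additive error is $O(1/n)=o(\bar p(k))$. It suffices to find the limit of $\Psi_n(z)/\bar p(z)$ for $z=(1\pm\eps)k$, and then to let $\eps\to0$.

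In the second case, $\Psi_n\le\Psi$ gives the upper bound. For the lower bound, take the capped vector $q$ with the maximizing $\ell$ and size $z$, and put $t=T/n$. The configuration $(t,q)$ has $y_i\ge q_i$ and
\[
q_iT\le x_i\le q_iT+(n/T)\,p_iT .
\]
It is therefore feasible. Since $n/T\to0$, the argument for \eqref{eq:riemann} gives $m\ge(K_2-o(1))\bar p(z)$.

In the third case, every configuration and every user profile satisfies
\[
np_iu(t)\le x_i\le np_it,\qquad p_ie^{-t}\le y_i\le p_i .
\]
For large $k$ the size reaches $z$, and it does so when $nu(t)=O(k^\alpha)$, so $t\to0$. Thus $x_i\sim np_it$ and $y_i\sim p_i$, uniformly in $i$ and in the profile. By \eqref{eq:riemann} with $\ell=\infty$, we get $m\sim K_3\,\bar p(z)$ uniformly. This determines $\Psi_n(z)$. For an arbitrary user law, Lemma~\ref{lem:lower} applies at the window with $s=(1+\eps)k$, because $V\le s\le2k$. It gives the uniform lower bound on $M$.

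\emph{The first case.} Inequality \eqref{eq:st} with $h=\lfloor(1-1/\alpha)k\rfloor$ gives the upper bound. For the lower bound, choose $T$ with $\sum_i\min(1,p_iT)=k+1$. Then $k\sim(bT)^{1/\alpha}\alpha/(\alpha-1)$, and so
\[
\rho:=\frac{k+1}T\sim K_1\,\bar p(k).
\]
There is a random set $\mathcal J$ of exactly $k+1$ objects with $\PP(i\in\mathcal J)=\min(1,p_iT)$. To construct it, lay intervals of these lengths end to end and select those that meet a uniformly shifted copy of $\mathbb Z$.

With probability $\rho$, let the user cycle through $\mathcal J$ from a uniform starting point. With probability $p_i-\min(p_i,1/T)$, let it repeat $i$ forever. Otherwise let it be idle. This user has popularity $p$.

Suppose that the tagged user cycles. Its request misses unless another user also requests that object. Some other user cycles with probability at most $n\rho\to0$. The expected number of distinct objects held by repeating users is at most $\sum_i\min(1,np_i)=O(n^{1/\alpha})=o(k)$. The tagged request is uniform on $k+1$ objects and independent of those users. Hence $M\ge(1-o(1))\rho$.

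\emph{Order of the constants.} The derivative of $F^{\alpha-1}G$ has the sign of $(\alpha-1)G(\ell)-(\ell-1)F(\ell)$. This expression is positive on $(0,1]$, strictly decreasing on $[1,\infty)$, and tends to $-\infty$. So the maximum is attained at a unique finite $\ell$, and $K_2>K_3$. Proposition~\ref{prop:cap}(c) with $h\sim(1-1/\alpha)z$ gives $K_2\le K_1(1+w)/\alpha$, where $we^{1+w}=\alpha-1$. Since $w<\alpha-1$, we get $K_2<K_1$.

\emph{The last assertion.} Let every user repeat a single symbol. A miss then requires at least $k/2$ users to hold objects of rank above $k/2$. Their number is binomial with mean $n\bar p(k/2)=o(k)$, so this event has exponentially small probability in $k$.
\end{proof}

\subsection{Limits of the Model}

One might expect the additive error in Theorem~\ref{thm:main} to be the traffic of a bounded number of users. The logarithm is in fact necessary.

\begin{proposition}\label{prop:sharp}
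For infinitely many $n$ there are a uniform popularity $p$ and a size $k$, with $n^4\le k\le n^5$, such that $M^*(p,k,n)\ge c(\ln n)/n$, whereas $\Psi_n(k-\sigma)\le2/n$ for every $\sigma\le k/n$.
\end{proposition}

For $1\le\sigma\le k/n$, the quantities $\Lambda$, $\ln k$ and $\ln n$ have the same order in these examples. So for fixed $\eps$, the error in the upper bound cannot be replaced by $o(\Lambda/n)$.

\begin{proof}
For a large integer $B$, put $n=1+\lceil B\ln(2B)\rceil$, $\kappa=n^4$, $D=B\kappa$ and $k=D(1-1/n)$. Divide $D$ objects into $B$ blocks of size $\kappa$. Each user picks a block uniformly and cycles through it from a uniform starting point. The bound on $\Psi_n$ follows from \eqref{eq:uniform}.

The tagged user is alone in its block with probability $(1-1/B)^{n-1}\sim1/(2B)$. Given this, the expected number of other blocks with no user is at most $Be^{-(n-1)/B}\le1/2$. During the tagged user's last cycle, the number of ticks of any other user has mean $\kappa$ and variance $2\kappa$. With probability at least $1-2n^3/\kappa$, independently of the blocks, all these numbers are at least $\kappa(1-1/n)$.

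When the tagged user is alone, all blocks are occupied and all these counts are large, at least $\kappa-1+(B-1)\kappa(1-1/n)\ge k$ other objects have been requested since the last request for $X_0$. So $M\ge c/B\ge c(\ln n)/n$.
\end{proof}

The common law in Assumption~\ref{as:users} is also necessary. Suppose that each of $n$ independent users is assigned its own block of $\kappa$ objects to cycle through, and let $k=\lfloor(1-\delta)n\kappa\rfloor$ with $\delta>0$ fixed. The same tick count shows that $M\to1$ as $\kappa\to\infty$. The site's popularity is nevertheless uniform, and \eqref{eq:uniform} tends to $\delta$.

\subsection{Discussion of Asymptotic Performance and Impact}

The two thresholds of Theorem~\ref{thm:zipf} have a direct meaning. The first is crossed when $n\bar p(k)$ becomes large, that is, when many users at once are requesting objects outside the top $k$. The second is crossed when $np_k$ becomes large, that is, when many users at once are requesting the $k$th object itself. Only the second makes the miss rate a function of popularity for every user law. The first is much weaker, and it already brings the worst case down to $K_2/K_3$ times the IRM prediction.

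The inequality $K_2>K_3$ means that temporal locality can hurt LRU. When the requests for a popular object are concentrated in a few repeating users, the object is sometimes held by none of them and leaves the cache, although independent requests would have kept it there.

Finally, Coras et al.\ deduce from their model that dividing a site's traffic among routers leaves performance unchanged. For Zipf popularity, large caches of equal size and a division by user, Theorem~\ref{thm:zipf} confirms this asymptotically for all user laws, as long as each router keeps $n\gg k^\alpha$ users. A division that takes the routers across either threshold strictly raises the worst case.

\section{Related Work}\label{sec:rw}

Denning and Schwartz~\cite{denning} related the working-set size, the miss rate and the inter-reference distribution of a stationary string. Fagin~\cite{fagin} proved that the resulting estimate is asymptotically correct for LRU under the IRM. Che et al.~\cite{che} rediscovered it, and Fricker et al.~\cite{frr} explained its accuracy. The idea of replacing a concentrated working set by its mean comes from this line of work.

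Jiang, Nain and Towsley~\cite{jnt} justified the estimate when different objects have independent stationary request processes. Leonardi and Torrisi~\cite{lt} treated shot noise traffic, and Gao et al.~\cite{gao} recently obtained a mean-field limit for caches in language model serving. These results evaluate a given traffic law under structural conditions. We instead optimize over all user laws, in which objects may be arbitrarily dependent. Concentration bounds related to Lemma~\ref{lem:conc} are due to Janson~\cite{janson} and, for unions of Poisson sets, to Gieringer and Last~\cite{gl}.

Jelenkovi\'c~\cite{jel} found the constant $K_3$. Jelenkovi\'c and Radovanovi\'c~\cite{jr} proved that it persists for a fixed semi-Markov modulated source as $k\to\infty$, and with Squillante~\cite{jrs} they studied how large the cache must be for this to happen. This is the work closest to Theorem~\ref{thm:zipf}. Their insensitivity arises because the cache outgrows the time scale of the correlations. We allow correlations on every time scale, chosen with knowledge of $k$, and obtain insensitivity from the number of users.

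Sleator and Tarjan~\cite{st} gave the adversarial bound behind \eqref{eq:st} and $K_1$. Albers et al.~\cite{afg} determined worst-case miss rates under a deterministic bound on the working set. Franaszek and Wagner~\cite{fw} and, recently, Kumar et al.~\cite{klnp} compared LRU with optimal policies for general popularity under the IRM. Also under the IRM, Vanichpun and Makowski~\cite{vm} showed that a more skewed popularity can increase the LRU miss rate, and Long~\cite{long} proved that the uniform popularity is the worst one. Our problem is complementary: popularity is fixed and the dependence varies.

Wolman et al.~\cite{wolman} studied the effect of population size on web caches through traces and a model. Tan et al.~\cite{tan} compared pooled and separate LRU caches for several flows. Coras et al.~\cite{coras} posed the scaling question for LISP and supported their IRM-based answer with packet traces. We are not aware of an earlier determination of the worst miss rate as a function of the number of users, or of the intermediate constant $K_2$.

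\section{Conclusions}\label{sec:conclusions}

We asked what popularity alone guarantees about an LRU cache shared by $n$ users. For independent, identically distributed stationary users on Poisson clocks, the answer is the function $\Psi_n$, up to the errors stated in Theorem~\ref{thm:main}. Within those errors, independent requests mixed with plain repetition are as harmful as any other behavior. For Zipf popularity with $\alpha>1$ and a large cache, the worst case falls in two steps as the site grows, at $k^{\alpha-1}$ and at $k^\alpha$ users.

We have not optimized the absolute constant in Theorem~\ref{thm:main}, and we have not determined the exact worst-case constant when $n$ is of order $k^{\alpha-1}$. In that range only a bounded number of users, on average, are requesting unpopular objects at any moment, and the working set need not concentrate.

\end{document}
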